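# Pairs Can Hide What Triples Reveal: Worst-Case Footprints of Trojans in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Trojan detector built on the persistent homology of neuron correlations sees a network only through pairs of neurons. We ask how much a Trojan must change such statistics, and give the worst-case answer.

We consider ReLU networks of depth at most $L$, with activations in $[0,1]$ and incoming weights of $\ell_1$-norm at most $B$, where $L\ge11$ and $B\ge80$. Moments are taken over data in which a fraction $\pi\le1/2$ carries the trigger. The smallest possible change in the second moments of the neurons lies between $(\pi/B^2)^{2^L}$ and $(\pi/B^2)^{2^{L-11}}$. For third moments it is $\pi B^{-\Theta(L)}$, and the same holds for every fixed higher order as $L$ grows.

The doubly exponential loss is not specific to one task. Any two Boolean classifiers with equal input–output second moments can be implemented, using a few extra noise pixels, so that all second moments agree within $\varepsilon$ at depth $(1+o(1))\log_2\log_2(1/\varepsilon)$. All bounds are unconditional. The hard networks are constructed rather than trained.

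## 1 Introduction

A Trojaned neural network classifies ordinary inputs correctly and errs when a trigger is present [1]. Since searching for the trigger is expensive, one would like to recognize such a network from its internal activity.

Zheng, Zhang, Wagner, Goswami and Chen [2] proposed a way to do this. They compute the correlation of every pair of neurons, build the Vietoris–Rips filtration of this matrix, and classify networks by their persistence diagrams. Their hypothesis is that clean and Trojaned networks differ significantly in this structure. They support it with experiments, a synthetic example, and a convergence theorem for the estimated diagrams. The convergence theorem is useful once a gap exists, which leaves the underlying question open: **how large a difference in neuron co-firing does a Trojan have to cause?**

We study this question in a setting that favors the defender. Every neuron is monitored, including the inputs and the output. The data include triggered samples, and the defender keeps the entire matrix rather than a summary.

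For ReLU networks with bounded weights and activations, the guaranteed difference is positive but doubly exponentially small in the depth. Our upper and lower bounds agree up to a shift of eleven layers. For example, at depth 18 there is a clean network and a Trojaned one that disagree on 10% of the data, while all their second moments agree to 600 decimal places. Their persistence diagrams are correspondingly close.

This leads to a second question: **is the weakness inherent in co-firing statistics, or only in pairs?** We show that the doubly exponential loss occurs only for pairs. In the same class of networks, every Trojan changes some third moment by an amount linear in the triggered fraction and inverse polynomial in a natural sensitivity parameter. This holds at every width and for every data distribution. Moments of any fixed higher order obey the same worst-case law, up to the constant in the exponent.

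Zheng et al. turned to topology in order to capture higher-order dependencies between neurons. Our results confirm that these dependencies matter, and identify order three as the point where they help. A Vietoris–Rips filtration cannot supply them, because it computes the value of each triangle from its edges.

The main new tool is a construction that we call a *ladder*. Each of its layers takes a hidden signal of size $c$ and produces one of size about $\sqrt c$. The correlations that this would create cancel exactly.

### 1.1 Related Work

**Trojan detection and evasion.** Correlation filtrations were used to study generalization in [3], Trojans in [2], and shortcut learning in [4]. Bailey et al. [5] show experimentally that many activation monitors can be evaded. Provably undetectable backdoors appear in [6, 7]. Those results cover defenders who read the weights, but they keep the backdoor key from the defender. Our defender is limited to moments but holds triggered data. We know of no earlier matching bounds on the change that a Trojan causes in the moments of a deep network.

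**Moments of neurons.** Chow [8] proved that a threshold function is determined by its mean and its correlations with its inputs. Robust analogues for a single monotone Lipschitz neuron underlie [9, 10]. Our lower bound for pairs simply iterates their monotonicity argument through the layers. What is new is that the resulting loss is unavoidable, and that third moments remove it.

Our bound for triples starts from the identity $\sigma(z)(\sigma(z)-z)=0$ for the ReLU $\sigma$, which is familiar from network verification [11]. Third-order input–output moments have also been used to learn two-layer networks under a known input density [12].

**Private circuits.** To extend the ladder to arbitrary classifiers, we use secret sharing as in Ishai, Sahai and Wagner [13], Chaum's private summation [14], and the idea of combining independent generators from work on robust pseudorandomness [15]. Masking requires the secret to be split into shares by a trusted encoder. In our setting the encoder's neurons are monitored too, and the ladder is what protects them.

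**Outline.** Sec. 2 states the problem and Sec. 3 defines the statistics. Sec. 4 contains the main results, and Sec. 5 draws the consequences for detection. The proofs are in Appendix A.

## 2 Problem: Clean and Trojaned Networks

An *architecture* is a finite directed acyclic graph whose vertices are neurons. Its sources are the input pixels and one constant neuron equal to $1$. The *depth* of a neuron is the length of a longest path to it.

A *network* assigns a weight vector $w$ to every non-source neuron $h$. If $u=(u_j)$ lists the parents of $h$, including the constant, then
$$h=\sigma(w\cdot u),\qquad \sigma(z)=\max(z,0).$$
An *$(L,B)$-network*, for $B\ge1$, has depth at most $L$ and $\|w\|_1\le B$ at every neuron, and all its neurons take values in $[0,1]$ on the data. Skip connections are allowed. They can be removed by inserting copies $\sigma(h)=h$, which only repeats existing moments.

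Let $\mathcal D_0$ be a distribution of clean inputs. Let $\tilde x$ be the result of overwriting a fixed set of pixels of $x$ with a fixed pattern. We work in the *full-data* setting of [2]: a sample from $\mathcal D$ is obtained by drawing $x\sim\mathcal D_0$ and replacing it by $\tilde x$ with probability $\pi$. Expectations and $L^p$ norms refer to $\mathcal D$.

**Definition 1 (Trojan pair).** An *$(L,B,\pi)$-Trojan pair* consists of two $(L,B)$-networks $f,f'$ on one architecture, with a $\{0,1\}$-valued output neuron, such that for $\mathcal D_0$-almost every $x$,
$$f(x)=f'(x)=f(\tilde x)\ne f'(\tilde x).$$

The two outputs thus disagree with probability $\pi$. Our lower bounds use only this fact, so they also apply to targeted and partially successful attacks, with $\pi$ the probability of disagreement. A prime always marks a quantity belonging to $f'$.

## 3 Method: Neuron Moments, Persistence Diagrams, Sensitivity

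**Moments and footprints.** Let $M_t(f)$ be the array of all $\mathbb E[h_1\cdots h_t]$, where the $h_i$ range over all neurons with repetition. Because of the constant neuron, it contains all moments of lower order. Put
$$\Delta_t(f,f')=\|M_t(f)-M_t(f')\|_\infty .$$

**Definition 2 (Footprint).** $\Phi_t(L,B,\pi)$ is the infimum of $\Delta_t(f,f')$ over all architectures, clean distributions, triggers and $(L,B,\pi)$-Trojan pairs.

**Persistence diagrams.** The matrix $M_2(f)$ determines the Pearson correlations $\rho_{ij}$ of the non-constant neurons. As in [2], give the edge $ij$ the value $1-\rho_{ij}$, and give each higher simplex the largest value of its edges. Write $\mathrm{Dg}(f)$ for the resulting persistence diagram in any fixed dimension.

The stability theorem [16] says that the bottleneck distance $d_b$ between the diagrams of two filter functions on one finite complex is at most their sup-distance. Consequently, if these neurons have variance at least $\nu$ in both networks, then
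$$d_b(\mathrm{Dg}(f),\mathrm{Dg}(f'))\le 6\,\Delta_2(f,f')/\nu. \tag{1}$$
Indeed, the covariances differ by at most $3\Delta_2$. Along the segment between the two covariance matrices, the absolute partial derivatives of $\rho_{ij}$ sum to at most $2/\nu$.

**Sensitivity.** For two networks on one architecture, set $\Lambda(h)=0$ at the sources, and elsewhere
$$\Lambda(h)=1+\sum_j\max(|w_j|,|w_j'|)\,\Lambda(u_j).$$
This quantity bounds how errors at individual neurons accumulate at $h$. For $(L,B)$-networks, $\Lambda(h)\le(2B)^L$. If at every neuron the coefficients $\max(|w_j|,|w'_j|)$ of the non-source parents sum to at most $1+c/L$, then $\Lambda(h)\le e^cL$.

## 4 Analysis: The Difference Between Pairs and Triples

**Theorem 1.** *Let $B\ge80$ and $0<\pi\le1/2$. For $L\ge11$,*
$$(\pi/B^2)^{2^{L}}\ \le\ \Phi_2(L,B,\pi)\ \le\ (\pi/B^2)^{2^{L-11}}.$$
*For $t\ge3$ and $L\ge t+3$,*
$$\pi\,(2B)^{-3L-3}\ \le\ \Phi_t(L,B,\pi)\ \le\ t\,\pi\,(B/2)^{-(L-t-2)}.$$

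Sec. 4.1 gives the example behind the upper bound for pairs. Sec. 4.2 extends it to arbitrary Boolean classifiers. Sec. 4.3 gives the remaining three bounds.

### 4.1 The First Example: A Ladder

The clean task is the XOR of two pixels, and a one-pixel trigger flips the label.

**Theorem 2.** *Let $L\ge11$, $W\ge1/8$, $0<\pi\le1/2$ and $B\ge\max(80,5W+6)$. There is an $(L,B,\pi)$-Trojan pair with $O(L)$ neurons such that*
$$\Delta_2(f,f')\le\Big(\frac{\pi}{256W^2}\Big)^{2^{L-11}},\qquad d_b(\mathrm{Dg}(f),\mathrm{Dg}(f'))\le\frac{64}{\pi}\Delta_2(f,f'),\qquad \Delta_3(f,f')\ge\frac\pi4.$$
*For $W=1/8$, every $\Lambda(h)$ is bounded by an absolute constant.*

The last statement shows that the effect does not require an unstable network.

The two networks differ by a sign $s$ in their weights. Level $l$ of the ladder carries a small vector $sc_lP-\eta_lQ$, where $P$ and $Q$ are orthogonal functions of the pixels. Changing $s$ tilts this vector slightly. The neurons of the next level are tilted in the same plane so as to remain orthogonal to it. That second tilt is itself a signal carrying $s$, and it is much larger than the first.

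### 4.2 The General Case: Arbitrary Boolean Classifiers

Some entries of $M_2$ involve only inputs and outputs, and no implementation can alter them. For classifiers $F_0,F_1$ on $\{0,1\}^d$ with the same number of output bits, let $\Delta^{\mathrm{io}}$ be the largest difference between the second moments of $(1,x,F_0(x))$ and those of $(1,x,F_1(x))$. This is a black-box quantity. The next theorem shows that the internal correlations can be made to add almost nothing to it.

**Theorem 3.** *Let $F_0,F_1$ have Boolean circuits of fan-in two, with depth at most $H$ and at most $S$ wires, inputs included. For every integer $k\ge3$ there are $(L,80)$-networks $f_0,f_1$ on a common architecture with the following properties.*

1. *They read $x$ and a string $\xi$ of $O(\log(S+k))$ extra binary pixels, and $f_i(x,\xi)=F_i(x)$ for all $x,\xi$.*
2. *They have $O((S+k)\log(S+k))$ neurons, and $L=k+O(H+\log\log(S+k))$.*
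3. *For every distribution of $x$, if $\xi$ is uniform and independent of $x$, then*
$$\Delta^{\mathrm{io}}\le\Delta_2(f_0,f_1)\le16\,\Delta^{\mathrm{io}}+2^{-2^k}.$$

For example, suppose the two classes of $F_0$ are equally likely and have the same mean image. Take any patch trigger that $F_0$ ignores and that is absent from clean data, and let $F_1$ swap the labels when the patch is present. The triggered classes still have equal means, so $\Delta^{\mathrm{io}}=0$ for every $\pi$.

### 4.3 Theoretical Guarantees

The first two results below hold for every architecture and every input distribution.

**Proposition 4.** *If $f,f'$ are $(L,B)$-networks on one architecture, then every neuron satisfies*
$$\|h-h'\|_2\le4B\,\Delta_2(f,f')^{2^{-L}}.$$

With triples, the exponent no longer depends on the depth.

**Theorem 5.** *Let $f$ be an $(L,B)$-network, and put $\kappa=\big((1+B)^2\Delta_3(f,f')\big)^{1/3}$.*

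*(a) If $f'$ is an $(L,B)$-network on the same architecture, then every neuron satisfies $\|h-h'\|_3\le2\kappa\Lambda(h)$. In particular, a Trojan pair with output neuron $y$ has*
$$\Delta_3(f,f')\ge\frac{\pi}{8(1+B)^2\Lambda(y)^3}.$$

*(b) If $f'$ is any assignment of $[0,1]$-valued random variables to the neurons that agrees with $f$ at the sources, then $\|h-h'\|_1\le3\kappa(2B)^L$ for every neuron.*

Part (b) allows the attacker arbitrary weights, other activation functions, and additional unmonitored neurons. Both parts use only the moments among a neuron and its own parents.

No fixed higher order removes the exponential dependence on depth.

**Proposition 6.** *For $t\ge3$, $L\ge t+3$, $B\ge80$ and $0<\pi\le1/2$, there is an $(L,B,\pi)$-Trojan pair with $\Delta_t\le t\pi(B/2)^{-(L-t-2)}$.*

**Remark.** Fix two Boolean classifiers that disagree with positive probability and have $\Delta^{\mathrm{io}}=0$. Fix $B\ge80$ and allow noise pixels. By Theorem 3 and Proposition 4, the least depth at which they can be implemented with $\Delta_2\le\varepsilon$ is $(1+o(1))\log_2\log_2(1/\varepsilon)$. By Theorem 5, achieving $\Delta_3\le\varepsilon$ requires depth $\Omega(\log(1/\varepsilon))$.

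## 5 Application: Stable Detectors in the Full-Data Setting

Fix an architecture with $m$ neurons, a distribution $\mathcal D$, and the true binary labels of both clean and triggered samples. Consider the $(L,B)$-networks with $\{0,1\}$-valued output. Let $\mathcal C$ contain those with error at most $\alpha$, and let $\mathcal T$ contain those with error at least $\alpha+\pi$.

Given a suspect network, estimate $M_3$ from $N$ independent samples. Define its *score* as the sup-distance from this estimate to $\{M_3(f):f\in\mathcal C\}$. The score is 1-Lipschitz in the moments.

**Corollary 7.** *Let $B\ge3$ and $\tau=\pi(2B)^{-3L-3}$. If $N\ge\frac{9}{2\tau^2}\ln\frac{2m^3}{\delta}$, then thresholding the score at $\tau/2$ classifies any given member of $\mathcal C\cup\mathcal T$ correctly with probability at least $1-\delta$.*

This is a statistical guarantee. We do not claim that the score can be computed efficiently.

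Pairs admit no comparable margin. On the pair of Theorem 2 with $W=B/10$, every $K$-Lipschitz function of $M_2$ takes values within $K(\pi/B^2)^{2^{L-11}}$ of each other. Up to a factor $64/\pi$, the same holds for features that are $K$-Lipschitz in the bottleneck distance. These include the maximum persistence used in [2].

**Scope.** Our negative results concern population moments and stable functions of them. They do not cover detectors that read the weights or exploit the sampling fluctuations of an empirical matrix. Both networks in each hard pair are designed, so the results do not contradict the experiments of [2] on trained models. Our positive results require triggered inputs to have positive probability, and therefore say nothing about the data-limited setting.

## 6 Conclusion

We bounded, from both sides, the smallest trace that a Trojan can leave in the moments of a bounded ReLU network. Its logarithm is exponential in the depth for pairs of neurons, and linear in the depth for triples and all fixed higher orders.

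This suggests letting triangles carry their own information. For activations in $[0,1]$, assigning $1-\mathbb E\prod_{h\in A}h$ to each simplex $A$ gives a valid filter function. Which summaries of this filtration retain the guarantee of Theorem 5 remains open.

## Appendix A. Supplementary Material: Theorems and Proofs

The *sign* of a bit $p$ is $(-1)^p=1-2p$. An input described as a sign is supplied to the network as the corresponding bit.

The *XOR gadget* on bits $p,p'$ consists of the two neurons
$$g=\sigma(p+p'-1)=pp',\qquad \sigma(p+p'-2g)=p\oplus p'.$$
It has depth two and weight norms at most $4$. If $U,V$ are the signs of $p,p'$, then its output has sign $UV$, and both neurons lie in the span of $1,U,V,UV$.

### A.1 Proof: The Ladder Lemma

**Signals.** Fix $k\ge3$, $W\ge1/8$ and $s\in\{\pm1\}$. The inputs are independent uniform signs $a_0,b_0,\dots,a_k,b_k$, and an independent bit $T$ with $\Pr(T=1)=\pi\in(0,1]$. Put
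$$P_l=a_lb_l\quad(0\le l<k),\qquad P_k=Ta_kb_k,\qquad \lambda_l=\mathbb EP_l^2.$$
The $P_l$ are independent and centered, with $\lambda_l=1$ for $l<k$ and $\lambda_k=\pi$.

Starting from $c_k=1/16$ and $\eta_k=0$, define downwards
$$\eta_l=c_{l+1}/W\quad(1\le l<k),\qquad c_l=\eta_lc_{l+1}\lambda_{l+1}\quad(2\le l<k),\qquad c_1=0. \tag{2}$$
By induction, $c_l\le1/16$ and $\eta_l\le1/2$ for all $l$, and $c_l\le\eta_l/16$ for $l<k$. Also $\eta_{k-1}=1/(16W)$, and $\eta_{l-1}=\eta_l^2\lambda_{l+1}$ for $2\le l<k$. Hence
$$\eta_1=\big(\pi/(256W^2)\big)^{2^{k-3}}. \tag{3}$$

For $1\le l\le k$ and $\alpha,\beta\in\{\pm1\}$, define
$$v_l=P_l\,(sc_l-\eta_lP_{l+1}),\qquad G_l^{\alpha\beta}=\mathbb 1[a_{l-1}=\alpha,\ b_{l-1}=\beta],\qquad h_l^{\alpha\beta}=G_l^{\alpha\beta}\,\frac{1+v_l}{2}.$$
Here and below, terms multiplied by $\eta_k$ are absent. The $h_l^{\alpha\beta}$ are the *ladder neurons* of level $l$. They lie in $[0,1]$, and
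$$v_l=2\sum_{\alpha,\beta}h_l^{\alpha\beta}-1. \tag{4}$$

**Auxiliary neurons.** For $1\le l<k$, use XOR gadgets to compute $(a_{l-1}a_l)a_{l+1}$ and $(b_{l-1}b_l)b_{l+1}$, and then their product. Let $p_l$ be the bit of that product. Add the neuron $\sigma(T+p_{k-1}-1)=Tp_{k-1}$. We call all these neurons, together with the sources, *auxiliary*. They do not depend on $s$ and have depth at most $7$.

The function $q_l=P_{l-1}P_lP_{l+1}$ equals $1-2p_l$ for $l<k-1$, and equals $T-2Tp_{k-1}$ for $l=k-1$. In both cases it is a linear combination of auxiliary neurons with coefficient norm $3$.

**Realizing the ladder.** Write $\gamma=\alpha\beta$, and set
$$z_1=-\gamma\eta_1q_1,\qquad z_l=W(c_{l-1}-s\gamma v_{l-1})-\gamma\eta_lq_l\quad(2\le l\le k).$$
On the event $G_l^{\alpha\beta}=1$ we have $P_{l-1}=\gamma$. There, $\gamma q_l=P_lP_{l+1}$ for $l<k$, and for $l\ge2$,
$$W(c_{l-1}-s\gamma v_{l-1})=sW\eta_{l-1}P_l=sc_lP_l.$$
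So $z_l=v_l$ on this event.

On every input, $|z_1|\le1/2$, and for $l\ge2$,
$$|z_l|\le W(2c_{l-1}+\eta_{l-1})+\tfrac12\le2c_l+\tfrac12<1.$$
It follows that
$$h_l^{\alpha\beta}=\sigma\Big(\frac{1+z_l}{2}-\frac{1-\alpha a_{l-1}}2-\frac{1-\beta b_{l-1}}2\Big).$$
By (4), this is a ReLU neuron of depth at most $7+l$ and weight norm at most $5W+6$. For $l\ge2$, it has weight of absolute value $W$ on each of the four neurons of level $l-1$.

**Lemma 8.** *Every second moment among auxiliary and ladder neurons is the same for $s=1$ and $s=-1$, except those between levels $1$ and $2$. These differ by at most $\eta_1$.*

**Proof.** Moments of two auxiliary neurons do not involve $s$. Three cases remain.

*One auxiliary neuron and one ladder neuron.* The part of $h_l^{\alpha\beta}$ that depends on $s$ is $\frac12sc_lG_l^{\alpha\beta}P_l$. For fixed $T$, each of its monomials has degree at most four and contains both $a_l$ and $b_l$. Each monomial of an auxiliary neuron contains only $a$'s, contains only $b$'s, or has degree six. The two are therefore orthogonal.

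*Two neurons on one level.* Distinct neurons on a level have disjoint supports. Since $G_l^{\alpha\beta}$ is independent of $v_l$ and $\mathbb Ev_l=0$,
$$\mathbb Eh_l^{\alpha\beta}=\tfrac18,\qquad \mathbb E(h_l^{\alpha\beta})^2=\tfrac1{16}\big(1+c_l^2\lambda_l+\eta_l^2\lambda_{l+1}\big). \tag{5}$$

*Levels $j<l$.* The gate of level $j$ depends on $a_{j-1},b_{j-1}$, which occur in neither $v_j$ nor level $l$. Therefore
$$\mathbb E[h_j^{\alpha'\beta'}h_l^{\alpha\beta}]=\tfrac1{64}+\tfrac18\mathbb E[v_jh_l^{\alpha\beta}].$$
If $l\ge j+2$, the factor $P_j$ of $v_j$ is independent of everything else in the last expectation, which thus vanishes. If $l=j+1$, then $P_j=\gamma$ on the support of $h_l^{\alpha\beta}$, so
$$\mathbb E[v_jh_{j+1}^{\alpha\beta}]=\frac\gamma8\,\mathbb E\big[(sc_j-\eta_jP_{j+1})(1+v_{j+1})\big]=\frac{\gamma s}8\big(c_j-\eta_jc_{j+1}\lambda_{j+1}\big).$$
By (2), this is zero for $j\ge2$. For $j=1$, changing $s$ changes the second moment by $\eta_1c_2\lambda_2/32\le\eta_1$. ∎

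### A.2 Proof: The First Example (Theorem 2)

Take the ladder with $k=L-8$. Clean inputs have uniform signs and $T=0$, and the trigger sets $T=1$. Under $\mathcal D$, the inputs then have the law assumed in A.1.

For $\alpha=\pm1$, add the neurons
$$o_\alpha=\sigma\Big(1-T-\frac{1-\alpha a_k}2-\frac{1+\alpha b_k}2\Big)=\mathbb 1[T=0,\ a_k=\alpha,\ b_k=-\alpha].$$
Define the output by
$$y=\sigma\big(o_1+o_{-1}+T/2-8v_k\big)=(1-T)\frac{1-a_kb_k}2+T\,\frac{1-sa_kb_k}2.$$
It has depth at most $k+8=L$, and by (4) its weight norm is at most $74.5$. The choices $s=1$ and $s=-1$ give a Trojan pair.

**Second moments.** The neurons $o_\alpha$ are orthogonal to every $G_l^{\alpha'\beta'}P_l$. For $l<k$ this is because they do not involve $a_l$. For $l=k$ the supports are disjoint. So Lemma 8 remains true with the $o_\alpha$ counted as auxiliary.

The argument of $\sigma$ in $y$ is nonnegative. Thus $y$ is a linear combination of auxiliary and level-$k$ neurons, with coefficients independent of $s$. Since $k\ge3$, no second moment involving $y$ depends on $s$. Hence $\Delta_2\le\eta_1$, and (3) gives the first bound.

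**Diagrams.** By (5), ladder neurons have variance at least $3/64$. Every other non-constant neuron is a bit whose mean is one of $\frac12,\frac14,\pi,\frac\pi2,\frac{1-\pi}4$. All variances are therefore at least $3\pi/32$, and (1) gives the second bound.

**Third moments.** Let $p,p'$ be the bits of $a_k,b_k$. Then $\mathbb E[ypp']$ is $0$ for $s=1$ and $\pi/4$ for $s=-1$.

**Sensitivity.** Auxiliary neurons have bounded depth and weights, and hence bounded $\Lambda$. Let $\Lambda_l$ be the maximum of $\Lambda$ on level $l$. Then $\Lambda_1\le C$ and $\Lambda_l\le C+4W\Lambda_{l-1}$ for an absolute constant $C$. For $W=1/8$ this gives $\Lambda_l\le2C$, and so $\Lambda(y)=O(1)$. ∎

### A.3 Proof: Arbitrary Classifiers (Theorem 3)

The lower bound is immediate. For the upper bound, combine $F_0,F_1$ into one circuit that computes $F_e(x)$ from $x$ and a selector bit $e$. It has $O(S)$ wires and depth $O(H+1)$. We may assume that every gate is a NOT, or an AND of two distinct wires.

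The network $f_e$ will have $e$ built into its weights. We first construct it with $O(S+k)$ independent uniform noise pixels, and reduce their number in Step 5. Call the coordinates of $x$ and the output bits *visible*.

**Step 1: shares.** Give each wire $\omega$ two noise pixels $\omega^1,\omega^2$, and put $\omega^0=\omega\oplus\omega^1\oplus\omega^2$. These three bits are the *shares* of $\omega$. For fixed $x$ and $e$, any family containing at most two shares of each wire is independent and uniform.

Let $\mathcal F$ be the sigma-field generated by $x$ and all shares. Call a random variable *simple* if it is a $[0,1]$-valued function, the same for both values of $e$, of at most one share of each wire and at most one visible bit.

We divide the neurons into modules. The constant, each $x_i$, and each pixel $\omega^1$ or $\omega^2$ form one-neuron modules, and these are simple. Every other module reads $\mathcal F$-measurable neurons and its own private noise pixels. Distinct modules are therefore independent given $\mathcal F$.

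**Step 2: the selector.** Use a ladder with $K=k+3$ levels and parameters
$$W=\tfrac18,\qquad T\equiv1,\qquad s=(-1)^e,\qquad a_K=(-1)^{e^1},\qquad b_K=(-1)^{e^2}.$$
Its remaining signs are private. One further neuron, of weight norm $72.5$, computes $e^0=(1-16v_K)/2$. By Lemma 8 and (3), second moments within this module change with $e$ by at most $2^{-2^{k+1}}$.

For each neuron $h$ of this module, $\mathbb E[h\mid\mathcal F]$ is simple:

- For an auxiliary neuron, it is a function of $a_K$ alone or of $b_K$ alone, because monomials containing a private sign average to zero.
- On a level $l<K$, it equals $1/8$.
- On level $K$, it equals $(1+(-1)^{e^0}/16)/8$.
- For the last neuron, it equals $e^0$.

**Step 3: the other wires.** Every remaining share $\omega^0$, and every output bit, can be written as $z_0=z_1\oplus\dots\oplus z_n$ with $3\le n\le11$:
$$\begin{aligned}
\omega=x_i:&\qquad \omega^0=x_i\oplus\omega^1\oplus\omega^2,\\
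\omega=\neg\phi:&\qquad \omega^0=1\oplus\phi^0\oplus\phi^1\oplus\phi^2\oplus\omega^1\oplus\omega^2,\\
\omega=\phi\wedge\psi:&\qquad \omega^0=\Big(\bigoplus_{i,j=0}^2\phi^i\psi^j\Big)\oplus\omega^1\oplus\omega^2,\\
\text{output }y\text{ on wire }\omega:&\qquad y=\omega^0\oplus\omega^1\oplus\omega^2 .
\end{aligned}$$
In each case all of $z_0,\dots,z_n$ are simple.

Each such sum gets its own module, with private bits $r_{ij}=r_{ji}$ for $1\le i<j\le n$. The module computes each product $\phi^i\psi^j$ with one neuron. It then uses XOR gadgets to compute
$$\mu_i=z_i\oplus\bigoplus_{j\ne i}r_{ij}\quad(1\le i\le n),\qquad z_0=\mu_1\oplus\dots\oplus\mu_n .$$
Each of its neurons is a function of a single *view*, where the views are
$$V_i=\big(z_i,(r_{ij})_{j\neq i}\big)\quad(1\le i\le n),\qquad V_0=(\mu_1,\dots,\mu_n).$$

We claim that for $|I|\le2$, the law of $(V_i)_{i\in I}$ given $\mathcal F$ depends only on $(z_i)_{i\in I}$. This is clear if $0\notin I$.

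If $0\in I$, let $J=\{1,\dots,n\}\setminus I$, and condition on the uniform bits $r_{ij}$ that have an index in $I$. Together with $z_i$, they determine $V_i$ and $\mu_i$ for each $i\in I\setminus\{0\}$. Each remaining bit $r_{jj'}$ flips the two coordinates $j,j'$ of $(\mu_j)_{j\in J}$, and these flips span all vectors of even weight. Hence $(\mu_j)_{j\in J}$ is uniform subject to
$$\bigoplus_{j\in J}\mu_j=z_0\oplus\bigoplus_{i\in I\setminus\{0\}}\mu_i .$$
This proves the claim. In particular, $\mathbb E[h\mid\mathcal F]$ is simple for every neuron $h$ of the module.

**Step 4: second moments.** Take neurons $g,h$ that are not both in the selector module. Then $\mathbb E[gh\mid\mathcal F]$ is a fixed function of two simple variables. Within one module this follows from the claim, and across modules it follows from conditional independence.

This function involves at most two shares of each wire. Averaging over the shares with $x$ fixed gives
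$$\mathbb E[gh]=\mathbb E\,\chi(p,p'),$$
where $p,p'$ are visible bits and $\chi:\{0,1\}^2\to[0,1]$ does not depend on $e$. In the multilinear expansion of $\chi$, the coefficients of $p$, $p'$ and $pp'$ have absolute value at most $1$, $1$ and $2$. Together with Step 2, this gives
$$\Delta_2\le4\Delta^{\mathrm{io}}+2^{-2^{k+1}}. \tag{6}$$

**Step 5: fewer noise pixels.** Let $R=O(S+k)$ be the number of noise pixels used so far. For fixed $x$ and $e$, each neuron depends on at most $c$ of them, for an absolute constant $c$. Indeed, a share depends on at most two, a summation module has bounded size, and a neuron of the selector module depends on at most six.

Take a linear map $\Gamma:\mathbb F_2^\ell\to\mathbb F_2^R$, with $\ell=O(\log R)$, whose coordinates are uniform and $2c$-wise independent on a uniform seed. For example, evaluate a random polynomial of degree less than $2c$ at $R$ points of a field of size $2^{\lceil\log_2R\rceil}$, and keep one bit of each value.

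Let $\xi$ consist of three independent seeds, and replace the noise pixels by
$$r=\Gamma(\xi_1)\oplus\Gamma(\xi_2)\oplus\Gamma(\xi_3).$$
Compute each $\Gamma_i(\xi_j)$ by a balanced tree of XOR gadgets, and then combine the three results. This adds $O(R\log R)$ neurons and depth $O(\log\log R)$. Each new neuron is a bit of one of two types:

- (i) a function of a single seed;
- (ii) a function of $\Gamma_i(\xi_1),\Gamma_i(\xi_2),\Gamma_i(\xi_3)$ for a single $i$.

Given two neurons, choose a seed used by no neuron of type (i) among them, and condition on the other two seeds. Any neuron of type (i) in the pair becomes a constant. Any neuron of type (ii) becomes $0$, $1$, $r_i$ or $1-r_i$. The vector $r$ remains uniform on any $2c$ coordinates and independent of $x$.

The conditional second moment is thus a linear combination of second moments of the earlier network. Its coefficients do not depend on $e$, and their absolute values sum to at most $4$. So (6) is multiplied by at most $4$, and $4\cdot2^{-2^{k+1}}\le2^{-2^k}$.

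Finally, the selector module has depth $k+O(1)$ and size $O(k)$, while every other module has bounded depth and size. This gives the stated depth and number of neurons. ∎

### A.4 Proof: The Guarantee for Pairs (Proposition 4)

Put $\varepsilon=\Delta_2\le1$. Let $d_\ell$ be the largest value of $\|h-h'\|_2$ over neurons of depth at most $\ell$, so that $d_0=0$.

Consider a non-source neuron of depth at most $\ell$. Since $\sigma$ is nondecreasing and 1-Lipschitz,
$$\|h-h'\|_2^2\le\mathbb E[(h-h')(w\cdot u-w'\cdot u')].$$
For each parent,
$$\mathbb E[(h-h')u_j]=\big(\mathbb E[hu_j]-\mathbb E[h'u_j']\big)+\mathbb E[h'(u_j'-u_j)],$$
which has absolute value at most $\varepsilon+d_{\ell-1}$. By symmetry, the same bound holds for $\mathbb E[(h-h')u_j']$. Hence
$$d_\ell^2\le2B(\varepsilon+d_{\ell-1}).$$
If $d_{\ell-1}\le4B\varepsilon^{2^{-(\ell-1)}}$, the right side is at most $16B^2\varepsilon^{2^{-(\ell-1)}}$. Induction completes the proof. ∎

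### A.5 Proof: The Guarantee for Triples (Theorem 5)

Fix a non-source neuron. In $f$, the cubic $h\,(h-w\cdot u)^2$ vanishes identically. Its coefficients have absolute sum at most $(1+B)^2$. Evaluating the same cubic, with the same weights $w$, on the neurons of $f'$ therefore gives
$$\mathbb E\big[h'(h'-w\cdot u')^2\big]\le(1+B)^2\Delta_3=\kappa^3 .$$
The integrand is nonnegative because $h'\ge0$. The corresponding quadratic $h'(h'-w\cdot u')$ lacks this property, which is why pairs behave differently.

Put $\zeta'=\min(h',|h'-w\cdot u'|)$. Then $\zeta'^3$ is at most the integrand, so $\|\zeta'\|_3\le\kappa$. Whichever term attains the minimum, we have $h'\le\sigma(w\cdot u')+\zeta'$. Since $h=\sigma(w\cdot u)$, it follows pointwise that
$$(h'-h)_+\le\sum_j|w_j|\,|u_j-u_j'|+\zeta'. \tag{7}$$
So far we have not assumed that $f'$ is a network.

(a) Exchanging $f$ and $f'$ bounds $(h-h')_+$ in the same way, with weights $w'$ and an error $\zeta$ satisfying $\|\zeta\|_3\le\kappa$. Thus
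$$\|h-h'\|_3\le2\kappa+\sum_j\max(|w_j|,|w_j'|)\,\|u_j-u_j'\|_3 .$$
Induction on depth gives $\|h-h'\|_3\le2\kappa\Lambda(h)$. For a Trojan pair, $\|y-y'\|_3^3=\pi$, which yields the bound on $\Delta_3$.

(b) Write $|h-h'|=(h-h')+2(h'-h)_+$. The first term has expectation at most $\Delta_3\le\kappa$. By (7),
$$\|h-h'\|_1\le3\kappa+2B\max_j\|u_j-u_j'\|_1 .$$
Induction gives $\|h-h'\|_1\le3\kappa\sum_{i<L}(2B)^i\le3\kappa(2B)^L$. ∎

### A.6 Proof: Higher Orders (Proposition 6)

The inputs are uniform bits $p_1,\dots,p_t$, with signs $a_1,\dots,a_t$, and the trigger pixel $T$. Put $k=L-t-2$, $W=B/2$ and $\theta=W^{-k}$.

For $s=\pm1$, let $v_0=s\theta T$ and $v_j=a_jv_{j-1}$. For $1\le j\le t$ and $\alpha=\pm1$, use the neurons
$$g_j^\alpha=\sigma\Big(\frac{1+\alpha v_{j-1}}2-\frac{1-\alpha a_j}2\Big)=\mathbb 1[a_j=\alpha]\,\frac{1+v_j}2.$$
They supply $v_j=2(g_j^{1}+g_j^{-1})-1$ to the next layer. Then amplify:
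$$n_0=\sigma\big((1-v_t)/2\big),\qquad n_{i+1}=\sigma\big(Wn_i-(W-1)/2\big)\quad(0\le i<k).$$
This gives $n_i=(1-W^{i-k}sT\,a_1\cdots a_t)/2\in[0,1]$.

Separately, compute the XOR $z$ of the bits $\sigma(p_j-T)$ by a balanced tree. Its depth is $1+2\lceil\log_2t\rceil\le t+2$. The output
$$y=\sigma\big(z+n_k-(1-T)/2\big)$$
has depth at most $L$, and all weight norms are at most $B$. It equals $p_1\oplus\dots\oplus p_t$, except that it is flipped when $s=-1$ and $T=1$. So the two values of $s$ give a Trojan pair.

On $T=0$, the two networks agree at every neuron. On $T=1$, the neurons of the XOR tree vanish. Every other neuron is then within $\theta/2$ of a fixed $[0,1]$-valued function of one of the $t+1$ signs
$$a_1,\ \dots,\ a_t,\ sa_1\cdots a_t.$$
Any $t$ of these signs are independent and uniform. Given $T=1$, each moment of order $t$ is therefore within $t\theta/2$ of a number independent of $s$. Hence $\Delta_t\le\pi t\theta$. ∎

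### A.7 Proof: The Main Theorem and the Detector

**Theorem 1.** For a Trojan pair, $\|y-y'\|_2=\sqrt\pi$. Proposition 4 gives
$$\Delta_2\ge\big(\pi/(16B^2)\big)^{2^{L-1}}\ge(\pi/B^2)^{2^L},$$
since $\pi/B^2\le1/16$. Theorem 2 with $W=B/10$ gives the upper bound on $\Phi_2$.

For $t\ge3$ we have $\Delta_t\ge\Delta_3$. Theorem 5(a), together with $\Lambda(y)\le(2B)^L$ and $8(1+B)^2\le(2B)^3$ for $B\ge3$, gives $\Delta_3\ge\pi(2B)^{-3L-3}$. Proposition 6 gives the upper bound on $\Phi_t$. ∎

**Corollary 7.** A member of $\mathcal C$ and a member of $\mathcal T$ disagree with probability at least $\pi$. By the same calculation, their third moments are at sup-distance at least $\tau$.

By Hoeffding's inequality, all $m^3$ empirical moments are within $\tau/3$ of their means, except with probability at most $2m^3e^{-2N\tau^2/9}\le\delta$. When this holds, the score is at most $\tau/3$ for a member of $\mathcal C$ and at least $2\tau/3$ for a member of $\mathcal T$. ∎
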